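# Sparse Cosine Models for Gaussian Log Spectra: The Minimax Cost of Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized Whittle methods aim to recover a log spectral density with $s$ nonzero basis coefficients from $N$ observations at the rate $s/\sqrt N$, up to logarithms. We show that leakage can put this rate beyond the reach of every estimator, and we find the exponent of the loss. Consider a stationary Gaussian series whose log spectrum is an $s$-sparse cosine polynomial of degree at most $d\le N/2$, and whose spectrum lies between $1$ and $D\ge e^2$. Put $\Lambda=D^{d/(N+d)}$ and $L=3+\log\Lambda$. For fixed $\eta>0$, large $N$, $d\ge N^\eta$ and $3L\le s\le d^{1/2-\eta}$, the minimax risk for sup-norm loss truncated at one is $\min\{1,\Lambda s\sqrt{\log N/N}\}$, up to constants and powers of $L$. With $N/2$ basis functions, the cost is thus the cube root of the dynamic range. As $L\to\infty$, the cost remains $\Lambda^{1+o(1)}$ down to $s=5L/\log L$, and is at most $\Lambda^{o(1)}$ when $s=o(L/\log L)$.**

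***Index Terms*—Basis expansion; cepstrum; dynamic range; minimax lower bound; spectral leakage; Toeplitz matrices.**

## I. Introduction

The spectral density function (SDF) of a time series often varies over many orders of magnitude. In a finite record, power from strong frequencies then leaks into estimates at weak ones. Controlling this leakage is a principal reason for using multitaper estimates [1].

Tang, Craigmile and Zhu [2] combine multitaper estimates with a Whittle likelihood and a lasso penalty. They model the log SDF as an $s$-sparse combination of bounded basis functions, and use $\lceil N/2\rceil$ functions in their numerical work. Under a compatibility condition they bound the $\ell_1$ error of the coefficients and the sup-norm error of the log SDF. A heuristic bound on the score then gives the rate $s\log N/\sqrt N$. The dynamic range does not appear explicitly in this rate. Nor does it appear in the Whittle information, which is the same at every value of the coefficients. We ask what the best estimator can achieve once the dynamic range is taken into account.

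Several lines of work bear on this question. Dahlhaus [3], [4] explains leakage and the benefit of tapering through classes of spectra that grow with the sample size. Karnik *et al.* [5] give finite-sample leakage bounds for multitaper estimates, and Sykulski *et al.* [6] correct the Whittle likelihood for its bias. Golubev *et al.* [7] reduce the Gaussian experiment to a white noise model for the log SDF, for smooth spectra with fixed upper and lower bounds. Pötscher [8] proves impossibility results for pointwise spectral estimation over large classes. To our knowledge, the dependence of the minimax risk on the dynamic range has not been determined for sparse expansions.

We determine its exponent for Gaussian series and the cosine basis, that is, for a sparse version of Bloomfield's exponential model [9]. For degree $d\le N/2$ and dynamic range $D$, the usual sparse rate is multiplied by $D^{d/(N+d)}$, up to powers of the logarithm of this factor. The lower bound requires that $d$ be at least a power of $N$, and that $s$ lie between a multiple of that logarithm and $d^{1/2-\eta}$. We also find the order of sparsity at which the power law sets in. For example, with $N/2$ basis functions and $D=N^{1.6}$, no estimator is uniformly consistent when $s$ is about $4\log N/\log\log N$. Yet the rate $N^{-1/2+o(1)}$ is attainable when $s=o(\log N/\log\log N)$.

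The lower bound hides a perturbation in deep spectral troughs. Recovering it is an extrapolation problem, and the fractional power is akin to those found by Demanet and Townsend [10] for analytic continuation. The factor $s\sqrt{\log N}$ comes from mixing over supports, as in Cai and Low [11] and Collier *et al.* [12]. The upper bound rests on a stability inequality for Toeplitz matrices. Its proof borrows the discretization of logarithmic potentials used in weighted approximation [13], and uses Nazarov's form of Turán's lemma [14].

Section II defines the model. Section III gives the construction behind the lower bound, and Section IV gives the estimator and the stability inequality. The minimax bounds are in Section V and their limitations in Section VI. Proofs are in the Appendices.

## II. Cosine models and dynamic range

We use the angular frequency $x=2\pi f$. Integrals, measures and convolutions on the circle are normalized to total mass one. Let $\mathcal P_n$ be the complex polynomials of degree less than $n$, evaluated at $z=e^{ix}$. Let $T_n(v)$ be the Toeplitz matrix of the form $q\mapsto\int|q|^2v$ on $\mathcal P_n$.

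We observe $N$ consecutive values of a centered stationary Gaussian process with SDF $e^g$, so that $\boldsymbol X\sim P_g=\mathrm N(0,T_N(e^g))$. The model is

$$
g(x)=\beta_0+\sqrt2\sum_{l=1}^d\beta_l\cos(lx),\qquad 1\le d\le N/2. \tag{1}
$$

This basis is bounded, as Assumption (A1) of [2] requires. We have $\|g\|_2=\|\boldsymbol\beta\|_2$ and $\|g\|_\infty\le\sqrt2\|\boldsymbol\beta\|_1$.

**Definition 1.** *The class $\mathcal G=\mathcal G(d,s,D)$ consists of the functions (1) with at most $s$ nonzero coefficients and $1\le e^g\le D$. Its minimax risk is*

$$
\mathcal R=\inf_{\widehat g}\sup_{g\in\mathcal G}\mathbb E_g\min\{1,\|\widehat g-g\|_\infty\}.
$$

Throughout,

$$
m=N/d,\qquad B=\log D,\qquad \Lambda=D^{d/(N+d)},\qquad L=3+\log\Lambda,
$$

so that $B=(m+1)(L-3)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Since $L\ge3$, constant factors can be absorbed into $L^C$.

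## III. Spectra with hidden troughs

The expectation of a tapered spectral estimate is the integral of the SDF against a nonnegative trigonometric polynomial, its spectral window. We construct a log SDF $\gamma$ and a perturbation $\psi$ of height one that has a small relative effect under every window of a given degree.

**Proposition 1.** *Let $D\ge e^2$ and $\frac14L^{-1/2}\le b\le\frac14$. There are an integer $0\le\ell\le L/(2\log(1/b))$ and even real trigonometric polynomials $\gamma,\psi$ of degree at most $\ell$, with $1\le\gamma\le B-1$ and $|\psi|\le\psi(0)=1$, such that*

$$
\int F|\psi|e^\gamma\le\epsilon\int Fe^\gamma,\qquad \epsilon=\min\{1,L^{C/b}/\Lambda\}, \tag{2}
$$

*for every nonnegative trigonometric polynomial $F$ of degree at most $m(\ell+2)$.*

The proof is in Appendix A. Informally, suppose that the trough is just wide enough for $\psi$ to fall from one at its center to $\epsilon$ outside it. A window of $m$ times the degree can then fall to about $\epsilon^m$, and so collects leakage of size $D\epsilon^m$. The relative effect of $\psi$ is about $\epsilon+1/(D\epsilon^m)$. The two terms balance at $\epsilon=1/\Lambda$.

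## IV. Estimation by the exact likelihood

The next result shows that no perturbation can be hidden much better. For $\Sigma=T_N(e^g)$ and $\Sigma'=T_N(e^{g'})$, define

$$
\Delta(g,g')=(\Sigma+\Sigma')^{-1/2}(\Sigma'-\Sigma)(\Sigma+\Sigma')^{-1/2}.
$$

Its Frobenius norm controls how well the two Gaussian laws can be distinguished.

**Proposition 2.** *Suppose $L\le N/8$. For $g,g'\in\mathcal G$ and $\delta=g'-g$,*

$$
\|\Delta(g,g')\|_F\ge\frac{\sqrt N}{L^C\min\{\Lambda,L^{Cs}\}}\cdot\frac{\|\delta\|_2}{2+\|\delta\|_\infty}. \tag{3}
$$

The proof, in Appendix B, uses windows that behave like fractional powers of $|\delta|$. The value $s=d+1$ is allowed, so the bound with $\Lambda$ needs no sparsity.

To define the estimator, take for each support of size $\min\{s,d+1\}$ a maximal $N^{-2}$-separated set, in sup norm, of the members of $\mathcal G$ supported there. Let $\mathcal N$ be the union of these sets. The *net likelihood estimator* $\widehat g$, with coefficients $\widehat{\boldsymbol\beta}$, maximizes the exact Gaussian likelihood over $\mathcal N$. Estimation on a finite net goes back to Le Cam [15].

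## V. Theory

**Theorem 1.** *Fix $0<\eta<1/2$. There are $N_\eta$ and $c_\eta>0$ such that the following holds whenever*

$$
N\ge N_\eta,\qquad N^\eta\le d\le N/2,\qquad s\le d^{1/2-\eta},\qquad D\ge e^2.
$$

*(i) If $s\ge3L$, then*

$$
\mathcal R\ge c_\eta\min\left\{1,\;L^{-C}\Lambda\,s\sqrt{\frac{\log N}{N}}\right\}. \tag{4}
$$

*(ii) If $s\ge5L/\log L$, then (4) holds with $L^{-C\sqrt L}$ in place of $L^{-C}$.*

*Both bounds hold already for estimating the single value $g(0)$.*

**Theorem 2.** *For all $1\le d\le N/2$, $s\ge1$ and $D\ge1$, the net likelihood estimator satisfies*

$$
\sup_{g\in\mathcal G}\mathbb E_g\min\{1,\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1\}\le L^C\min\{\Lambda,L^{Cs}\}\,s\sqrt{\frac{\log N}{N}}. \tag{5}
$$

*The same bound holds for its truncated sup-norm risk, and hence for $\mathcal R$.*

The proofs are in Appendices C and D. Substituting a polynomial dynamic range gives the following.

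**Corollary 1.** *Let $d\le N/2$ and $d/N\to\alpha>0$. Let $D=N^\zeta$ with $\zeta>0$ fixed, and $s=N^{\sigma+o(1)}$ with $0\le\sigma<1/2$. If $s\ge2\zeta\log N/\log\log N$, then*

$$
\mathcal R=N^{-\left(\frac12-\sigma-\frac{\zeta\alpha}{1+\alpha}\right)_++o(1)},
$$

*and $\mathcal R$ is bounded away from zero when $\sigma+\zeta\alpha/(1+\alpha)>1/2$. If instead $s=o(\log N/\log\log N)$, then $\mathcal R\le N^{-1/2+o(1)}$.*

We make three observations. First, since $\|g\|_\infty\le\sqrt2\|\boldsymbol\beta\|_1$, the lower bounds also apply to the $\ell_1$ loss. Thus both losses in Theorem 1 of [2] are covered.

Second, $\lceil N/2\rceil$ basis functions correspond to $\alpha=1/2$. In the first regime of Corollary 1, consistency is then lost at $D=(\sqrt N/s)^{3+o(1)}$. No choice of tapers, penalty or tuning parameter avoids this. The conditional theorem of [2] is not contradicted. However, any version of its rate that is uniform over $\mathcal G$ must, in this regime, contain a factor $D^{1/3-o(1)}$ until the error reaches order one.

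Third, $L$ is bounded when $d\log D=O(N)$. In the range of Theorem 1(i), the bounds then match up to constants and the dynamic range costs only a constant factor.

## VI. Discussion

For Gaussian cosine models in the range of Theorem 1, the exponent of the dynamic range is exactly $d/(N+d)$. Sparsity removes this power law only when $s$ falls below the order $L/\log L$.

We have not determined the powers of $L$, or the precise risk for $s<5L/\log L$. The net likelihood estimator uses $s$ and $D$ and requires an exhaustive search. We do not know whether a convex procedure attains (5). Finally, the upper bound relies on the analyticity of the cosine basis, and we make no claim that the same exponent holds for the wavelet bases used in the numerical work of [2].

## Appendix A: Proof of Proposition 1

Write $\mathrm{Ch}_j$ for the Chebyshev polynomial of degree $j$, and $\kappa(b)=\operatorname{arccosh}(1/b)$. Then $\log(1/b)\le\kappa(b)\le\log(2/b)$. We use the classical inequalities of Chebyshev and Markov [16]: a real polynomial of degree $j$ bounded by one on $[-b,b]$ is bounded by $e^{j\kappa(b)}$ on $[-1,1]$, and its derivative is bounded by $j^2/b$ on $[-b,b]$.

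If $L$ is below an absolute constant $L_0$, take $\ell=0$ and $\gamma=\psi=1$. Then $\epsilon=1$ for a large enough $C$. Otherwise put

$$
L'=L-\frac{C_1\log L}{b},\qquad \ell=\left\lfloor\frac{L'}{2\kappa(b)}\right\rfloor,\qquad t=\frac{4\log L}{\ell}.
$$

The constant $C_1$ is fixed below. We then choose $L_0$ so that $L'\ge L/2$, $\ell\ge2$, $\kappa(b)\le\log L$ and $t\le b/2$.

*The perturbation.* With $y=|\cos(x/2)|$, let

$$
\psi=\mathrm{Ch}_{2\ell}(y/b)/\mathrm{Ch}_{2\ell}(1/b).
$$

This is an even trigonometric polynomial of degree $\ell$ with $|\psi|\le\psi(0)=1$, and

$$
|\psi|\le2e^{-2\ell\kappa(b)}\le8b^{-2}e^{-L'}\quad\text{on }\{y\le b\}. \tag{6}
$$

*The trough.* The squared Dolph–Chebyshev window [17], $\mathrm{Ch}_\ell(y/\cos(t/2))^2$, has trigonometric degree $\ell$. It is at most one for $t\le|x|\le\pi$. Since $\sec(t/2)\ge\cosh(t/2)$, its value at zero is at least $e^{\ell t}/4=L^4/4$. Its mean is therefore at least $L^4/(4(2\ell+1))\ge L$. Normalizing gives a kernel $K\ge0$ of mass one, with mass at most $1/L$ outside $[-t,t]$.

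Set $\gamma=1+(B-2)\,K*\mathbf 1\{y\le b-t/2\}$. Then $1\le\gamma\le B-1$. Since $y$ is $\frac12$-Lipschitz in $x$ and $B/L\le m+1$,

$$
\gamma\le m+2\ \text{ on }\{y>b\},\qquad \gamma\ge B-m-2\ \text{ on }E=\{y\le b-t\}. \tag{7}
$$

*The inequality.* Both weights in (2) are even, so we may take $F$ even. It is then a polynomial in $\cos(x/2)$ of degree at most $2n$, where $n=\lfloor m(\ell+2)\rfloor$. The two classical inequalities give

$$
\|F\|_\infty\le e^{2n\kappa(b-t)}\max_EF\le Cn^2b^{-1}e^{2n\kappa(b-t)}\int_EF.
$$

Because $\kappa(b-t)\le\kappa(b)+3t/b$, we have

$$
2n\kappa(b-t)\le m\left(L'+4\log L+48b^{-1}\log L\right).
$$

Hence $\|F\|_\infty\le e^{mL'}L^{C_2m/b}\int_EF$, where $C_2$ does not depend on $C_1$. By (7),

$$
\frac{\int_{\{y>b\}}F|\psi|e^\gamma}{\int Fe^\gamma}\le e^{2m+4-B+mL'}L^{C_2m/b}=e^{5m+7-L}L^{(C_2-C_1)m/b}.
$$

With $C_1=C_2+3$, this is at most $e^{-L}$. Adding (6) bounds the ratio in (2) by $L^{C/b}/\Lambda$. The ratio is also at most one, since $|\psi|\le1$. ∎

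## Appendix B: Proof of Proposition 2

Assume $\delta\ne0$, and put

$$
\lambda=NL,\qquad \rho=1-1/\lambda,\qquad n=\lceil N/(8L)\rceil,\qquad \mu=e^g+e^{g'},\qquad \Omega=2+\|\delta\|_\infty.
$$

We use the Fejér–Riesz theorem: a nonzero nonnegative trigonometric polynomial of degree $j$ equals $|q|^2$ for a polynomial $q$ of degree $j$ with no zeros in the open unit disc. For such a $q$ of degree at most $N$,

$$
|q(e^{ix})|^2\le\rho^{-N}|q(\rho e^{ix})|^2\le e\,|q(\rho e^{ix})|^2. \tag{8}
$$

This follows factor by factor from $|1-\rho z|^2-\rho|1-z|^2=(1-\rho)(1-\rho|z|^2)\ge0$ for $|z|\le1$.

Factor $\delta^2=|P|^2$ in this way, with $\deg P\le2d$, and define the envelope $w(x)=|P(\rho e^{ix})|>0$. By (8), $|\delta|\le2w$.

### A. Two lemmas on the envelope

**Lemma 1.** *For every nonnegative trigonometric polynomial $F$ of degree at most $N$,*

$$
\int w^2F\mu\le e^3\int\delta^2F\mu,\qquad \|F\mu\|_\infty\le e^3\lambda\int F\mu.
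$$

*Proof.* It suffices to treat the weight $e^g$. Let $g_t$ be the harmonic extension of $g$ at radius $t$, and $K_d$ the Fejér kernel with coefficients $(1-|l|/d)_+$. Then $t\,\partial_tg_t=d(g_t-K_d*g_t)$. Both $g_t$ and $K_d*g_t$ take values in $[0,B]$, and $dB\le3\lambda/2$. Thus

$$
|g-g_\rho|\le dB\log(1/\rho)\le2.
$$

Write $g=2\operatorname{Re}h$ on the circle for a polynomial $h$, and let $\Psi=e^h$. With $F=|q|^2$ as above, (8) gives

$$
F(x)e^{g(x)}\le e^3|(q\Psi)(\rho e^{ix})|^2.
$$

Multiply by $w^2$ and integrate. The first claim follows because the quadratic means of the entire function $Pq\Psi$ increase with the radius. For the second, Cauchy–Schwarz on the Taylor coefficients gives $|(q\Psi)(\rho e^{ix})|^2\le(1-\rho^2)^{-1}\int Fe^g$. ∎

**Lemma 2.** *For every integer $k\ge1$ there is a trigonometric polynomial $H_k$ of degree at most $k+n-1$ such that*

$$
w^{k/d}\le H_k\le L^Cw^{k/d}.
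$$

*Proof.* The polynomial $P_1(z)=P(\sqrt\rho\,z)$ has no zeros in the closed disc. Let $\varphi(x)$ be its continuous periodic argument on the circle. Each of its at most $2d$ linear factors contributes less than $1/2$ to $\varphi'$. Hence

$$
\nu(x)=\frac{k}{2\pi}\left(x-\frac{\varphi(x)}d\right)
$$

is strictly increasing and gains $k$ over a period. Let $x_1,\dots,x_k$ be the points modulo $2\pi$ at which $\nu$ is an integer. In the open disc define

$$
Q(z)=\prod_{j=1}^k(1-ze^{-ix_j}),\qquad h=\log Q-\frac{k}{2d}\log P_1.
$$

The harmonic function $\operatorname{Im}h$ is bounded. Its boundary values have derivative $\pi\nu'$ between the $x_j$, and jump by $-\pi$ at each $x_j$. They therefore equal a constant plus $\pi$ times the fractional part of $\nu$. So a unimodular multiple of $e^h$ maps the disc into the right half-plane. The Schwarz–Pick lemma gives

$$
\frac{|e^{h(z)}|}{|e^{h(z')}|}\le\frac{4|1-\bar zz'|^2}{(1-|z|^2)(1-|z'|^2)}.
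$$

On the circle of radius $\sqrt\rho$, the function $|e^h|^2$ equals

$$
v(x)=|Q(\sqrt\rho\,e^{ix})|^2/w(x)^{k/d}.
$$

It follows that $v(x)/v(x')\le16(1+\lambda|x-x'|)^4$ for all $x,x'$.

Let $J$ be the Jackson kernel of mass one proportional to $\{\sin(\lceil n/3\rceil x/2)/\sin(x/2)\}^6$. It has degree at most $n-1$, and its fourth moment on $[-\pi,\pi]$ is at most $Cn^{-4}$. Since $\lambda/n\le8L^2$,

$$
A:=16\int J(x)(1+\lambda|x|)^4\le CL^8.
$$

Thus $v\cdot(J*v^{-1})\le A$, and Jensen's inequality gives $v\cdot(J*v^{-1})\ge1/A$. Take $H_k=A\,|Q(\sqrt\rho\,e^{ix})|^2\,(J*v^{-1})$. ∎

### B. A compression of $\Delta$

Let $k=N-d-3n+2$ and $\theta=k/d$. Since $L\le N/8$, we have $3n-2\le N/(2L)$. Hence $k\ge1$ and

$$
D^{1/(\theta+2)}\le\Lambda^{1+1/L}\le e\Lambda. \tag{9}
$$

Put $H=H_k$ and $G=2H_d$, so that $|\delta|\le G\le L^Cw$. The polynomials $H(G\pm\delta)$ are nonnegative and have degree at most $N-n$. Write them as $|q_\pm|^2$. On $\mathcal P_n$ define

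$$
\mathcal A(u)=\int|u|^2H\delta\,(e^{g'}-e^g),\qquad \mathcal B(u)=\int|u|^2HG\mu.
$$

Give $\mathcal P_N$ the inner product of $L^2(\mu)$. Up to unitary equivalence, $\Delta$ is the operator of the form $\int|q|^2(e^{g'}-e^g)$ on this space. The map $u\mapsto(q_+u,q_-u)/\sqrt2$ is an isometry from $(\mathcal P_n,\mathcal B)$ into $\mathcal P_N\oplus\mathcal P_N$, and it pulls the form of $\Delta\oplus(-\Delta)$ back to $\mathcal A$. The eigenvalues $t_1\ge\dots\ge t_n\ge0$ of $\mathcal A$ relative to $\mathcal B$ therefore satisfy

$$
\sum_jt_j^2\le2\|\Delta\|_F^2. \tag{10}
$$

Also $\delta(e^{g'}-e^g)=\delta\tanh(\delta/2)\mu\ge\delta^2\mu/\Omega$. By Lemma 1,

$$
\mathcal A(u)\ge\frac1{e^3\Omega}\int|u|^2Hw^2\mu. \tag{11}
$$

### C. The bound with $\Lambda$

Normalize $\int|u|^2=1$ and put $I_a=\int|u|^2w^a\mu$. By (11) and Lemma 2,

$$
\frac{\mathcal A(u)}{\mathcal B(u)}\ge\frac1{L^C\Omega}\cdot\frac{I_{\theta+2}}{I_{\theta+1}}.
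$$

We apply, in order, Hölder's inequality, the bounds $2\le\mu\le2D$, and Jensen's inequality with (9):

$$
\frac{I_{\theta+2}}{I_{\theta+1}}\ge\left(\frac{I_{\theta+2}}{I_0}\right)^{\frac1{\theta+2}}\ge\left(\frac1D\int|u|^2w^{\theta+2}\right)^{\frac1{\theta+2}}\ge\frac1{e\Lambda}\int|u|^2w.
$$

Since $w\ge|\delta|/2$, the Courant–Fischer theorem shows that $t_j$ is at least $(L^C\Omega\Lambda)^{-1}$ times the $j$th largest eigenvalue of $T_n(|\delta|)$.

For real $v$, we have $\|T_n(v)\|_F^2=\iint v(x)v(x')|\mathcal D_n(x-x')|^2$, where $\mathcal D_n(x)=\sum_{l=0}^{n-1}e^{ilx}$. Take $j=\lceil N/n\rceil\le9L$. Since $|\mathcal D_{jn}|\le j|\mathcal D_n|$,

$$
j^2\|T_n(|\delta|)\|_F^2\ge\|T_{jn}(\delta)\|_F^2\ge(jn-d)\|\delta\|_2^2\ge\frac N2\|\delta\|_2^2.
$$

Together with (10), this proves (3) with $\Lambda$ in the denominator.

### D. The bound with $L^{Cs}$

Nazarov's inequality [14] states that a trigonometric polynomial $\delta$ with $j$ nonzero exponential terms satisfies

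$$
\|\delta\|_\infty\le(C/|E|)^{j-1}\sup_E|\delta|
$$

for every measurable subset $E$ of the circle with positive measure. Here $j\le4s$.

Let $u_1,\dots,u_n$ be a $\mathcal B$-orthonormal basis. Then $p=n^{-1}HG\mu\sum_j|u_j|^2$ is a probability density. Since $\sum_j|u_j(x)|^2=\sup_{u\neq0}|u(x)|^2/\mathcal B(u)$, the second part of Lemma 1 gives $p\le e^3\lambda/n\le CL^2$.

The set $E=\{|\delta|\le2\int|\delta|p\}$ has $p$-mass at least $1/2$, so $|E|\ge c/L^2$. Nazarov's inequality yields $\int|\delta|p\ge L^{-Cs}\|\delta\|_\infty$. By (11) and $G|\delta|\le L^Cw^2$,

$$
\sum_jt_j=\sum_j\mathcal A(u_j)\ge\frac n{L^C\Omega}\int|\delta|p\ge\frac{n\|\delta\|_2}{L^{Cs}\Omega}.
$$

Cauchy–Schwarz, (10) and $n\ge N/(8L)$ finish the proof. ∎

## Appendix C: Proof of Theorem 1

### A. The alternatives

Apply Proposition 1 with $b=1/4$ for part (i), and with $b=L^{-1/2}/4$ for part (ii). In both cases $s\ge4\ell+2$. Put

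$$
k=\left\lfloor\frac d{\ell+1}\right\rfloor,\qquad s'=\left\lfloor\frac s{2\ell+1}\right\rfloor-1\ge1.
$$

Since $\ell+2\le s\le\sqrt d$,

$$
k\ge\frac d{\ell+2},\qquad s'\ge\frac s{6L},\qquad \frac{s'^2}k\le2N^{-2\eta^2}. \tag{12}
$$

Let $U$ be a uniformly random $s'$-subset of $\{l:1\le l<k/2\}$. For $0<r\le1/4$ and $a=r/s'$, define

$$
g_0(x)=\gamma(kx),\qquad u_U(x)=a\sum_{l\in U}\cos(lx),\qquad g_U=g_0+\psi(kx)u_U.
$$

The functions $g_0$ and $g_U$ have degree at most $d$, values in $[0,B]$, and at most $\ell+1+(2\ell+1)s'\le s$ nonzero coefficients. They belong to $\mathcal G$, and $g_U(0)-g_0(0)=r$.

### B. A matrix majorant

Give $\mathcal P_N$ the inner product of $L^2(e^{g_0})$. Let $A_U$ be the operator of the form $\int|q|^2(e^{g_U}-e^{g_0})$, so that $\|A_U\|\le e^r-1<1$.

Let $\mathcal V_i$ be spanned by the monomials whose exponents are congruent to $i$ modulo $k$. These $k$ subspaces are orthogonal, and each has dimension at most $2N/k$. For $q\in\mathcal V_i$, we have $|q|^2=F(kx)$ with $\deg F\le N/k\le m(\ell+2)$. Thus (2) and Cauchy–Schwarz give

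$$
\int|q|\,|q'|\,|\psi(kx)|e^{g_0}\le\epsilon\|q\|\|q'\|,\qquad q\in\mathcal V_i,\ q'\in\mathcal V_{i'}. \tag{13}
$$

Let $Y_U$ be the $k\times k$ circulant matrix whose $(i,i')$ entry is $a/2$ if $i-i'\equiv\pm l$ for some $l\in U$, and zero otherwise. Its row sums equal $r$. Expand

$$
e^{g_U}-e^{g_0}=e^{g_0}\sum_{j\ge1}\psi(kx)^ju_U^j/j!.
$$

Only frequencies of $u_U^j$ congruent to $i-i'$ contribute to block $(i,i')$ of $A_U$. Their coefficients are nonnegative and sum to $(Y_U^j)_{ii'}$. By (13) and $|\psi|^j\le|\psi|$, this block has operator norm at most $\epsilon(M_U)_{ii'}$, where $M_U=\sum_{j\ge1}Y_U^j$.

Let $U'$ be an independent copy of $U$. Gaussian integration shows that the chi-squared divergence of the mixture $\mathbb EP_{g_U}$ from $P_{g_0}$ satisfies

$$
1+\chi^2=\mathbb E\det(I-A_UA_{U'})^{-1/2}.
$$

Expanding traces in blocks, and using that circulants commute, gives

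$$
\left|\operatorname{tr}\{(A_UA_{U'})^j\}\right|\le\frac{2N}k\epsilon^{2j}\operatorname{tr}(M_U^jM_{U'}^j).
$$

Put $\Phi(y)=y/(1-2y)$, so that $\sum_{j\ge1}M_U^j=\Phi(Y_U)$, and put $\tau^2=N\epsilon^2a^2$. All these circulants have nonnegative entries, and $\epsilon\le1$. Expanding the log determinant therefore gives

$$
1+\chi^2\le\mathbb Ee^Z,\qquad Z=\frac{\tau^2}{a^2k}\operatorname{tr}\{\Phi(Y_U)\Phi(Y_{U'})\}. \tag{14}
$$

### C. Averaging over supports

Fix $U'$ and write $W=\Phi(Y_{U'})$. Its entries are at most $(a/2)/(1-2r)\le a$, and its row sums are at most $2r$.

Reveal the elements of $U$ one at a time. Let $Y$ be the circulant of the elements already revealed, and $l$ the next element. The power series of $\Phi$ has nonnegative coefficients, and $\Phi'\le4$ and $\Phi''\le32$ on $[0,1/4]$. Hence

$$
\Phi(Y+Y_{\{l\}})-\Phi(Y)=\Phi'(Y)Y_{\{l\}}+R,
$$

where $R$ has nonnegative entries and row sums at most $16a^2$. The increment of $Z$ is therefore at most $\tau^2(\xi+16a)$, where

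$$
\xi=\frac1{a^2k}\operatorname{tr}\{\Phi'(Y)Y_{\{l\}}W\}\in[0,4].
$$

For large $N$, (12) shows that $l$ is conditionally uniform on at least $k/4$ values. Each entry of $Y_{\{l\}}$ then has conditional mean at most $2a/k$. So $\xi$ has conditional mean at most $a^{-2}(2a/k)\cdot4\cdot2r=16s'/k$. By convexity, the conditional mean of $e^{\tau^2\xi}$ is at most $1+4e^{4\tau^2}s'/k$. Iterating over the $s'$ steps and using (12) and (14),

$$
1+\chi^2\le\exp\left\{8e^{4\tau^2}N^{-2\eta^2}+16\tau^2r\right\}. \tag{15}
$$

### D. Choice of amplitude

By definition, $r=s'\tau/(\epsilon\sqrt N)$.

If $\Lambda\le N^{\eta/2}$, take $\tau=(\eta/2)\sqrt{\log N}$. Since $1/\epsilon\le\Lambda$, we have $r\le\tau N^{-\eta/2}$, and the exponent in (15) tends to zero.

If $\Lambda>N^{\eta/2}$, take $r=\min\{1/32,s'/(\epsilon\sqrt N)\}$. Then $\tau\le1$, and the exponent is at most $1/2+o(1)$. In this case $\log N\le2L/\eta$.

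In both cases, for $N\ge N_\eta$, we have $r\le1/4$, $\chi^2\le1$ and

$$
r\ge c_\eta\min\left\{1,\;L^{-C/b}\Lambda s\sqrt{\log N/N}\right\}.
$$

The mixture is within total variation distance $1/2$ of $P_{g_0}$. Every estimator of $g(0)$ therefore errs by at least $r/2$, with probability at least $1/4$, under $g_0$ or under some $g_U$. Hence $\mathcal R\ge r/8$, and the two choices of $b$ give the two claims. ∎

## Appendix D: Proof of Theorem 2

If $L>N/8$, the right side of (5) exceeds one for a suitable $C$. Assume $L\le N/8$. Then $B\le N^2$, and a volume bound gives

$$
|\mathcal N|\le(d+1)^s(1+2N^4)^s\le N^{Cs}.
$$

Given $g\in\mathcal G$, choose $g^*\in\mathcal N$ with $\|g-g^*\|_\infty\le N^{-2}$. The eigenvalues of $T_N(e^g)$ relative to $T_N(e^{g^*})$ lie in $[e^{-1/N^2},e^{1/N^2}]$. By Pinsker's inequality, $P_g$ and $P_{g^*}$ are within total variation distance $1/N$.

Under $P_{g^*}$, the probability that $g'$ has likelihood at least that of $g^*$ is bounded by the Hellinger affinity of the two laws. This affinity is

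$$
\det\{I-\Delta(g^*,g')^2\}^{1/4}\le\exp\{-\|\Delta(g^*,g')\|_F^2/4\}.
$$

A union bound shows that, with $P_g$-probability at least $1-2/N$,

$$
\|\Delta(g^*,\widehat g)\|_F^2\le4\log(N|\mathcal N|)\le Cs\log N.
$$

On this event, apply Proposition 2 to $\delta=\widehat g-g^*$, which has at most $2s$ nonzero coefficients. We obtain

$$
\|\delta\|_\infty\le\sqrt2\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le2\sqrt s\,\|\delta\|_2\le r_N(2+\|\delta\|_\infty),
$$

where $r_N=L^C\min\{\Lambda,L^{Cs}\}s\sqrt{\log N/N}$.

If $r_N>1/2$, then (5) is trivial after increasing $C$. Otherwise $\|\delta\|_\infty\le2$, and so $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le4r_N$. Finally, $\|\boldsymbol\beta-\boldsymbol\beta^*\|_1\le\sqrt{2s}\,N^{-2}$, and the exceptional event contributes at most $2/N$ to the truncated risk. This proves (5). The sup-norm bound follows from $\|\widehat g-g\|_\infty\le\sqrt2\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1$. ∎
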